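\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Bin}{\mathsf{Binom}}
\newcommand{\Ber}{\mathsf{Ber}}
\newcommand{\Dp}{\mathcal{D}_\psi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{Exact R\'enyi privacy and Gaussian accuracy\\ of the Poisson binomial mechanism}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Poisson binomial mechanism (PBM) of Chen, \"Ozg\"ur and Kairouz estimates a mean without bias under secure aggregation. Its privacy-accuracy trade-off is known to equal that of the Gaussian mechanism up to an unspecified constant. We determine its R\'enyi differential privacy exactly, for scalar and $\ell_\infty$-bounded inputs, at every real order $\alpha\ge2$ and for all values of its parameters. The worst case is always a dataset in which all clients hold the same extreme value. This follows from a new monotonicity property of divergences between Poisson binomial distributions.

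We also prove a non-asymptotic Gaussian differential privacy guarantee that depends on the $\ell_2$ sensitivity. Consequently, on the Euclidean ball and at every privacy level, PBM can be tuned to have at most $1+\eta$ times the mean squared error of the centralized Gaussian mechanism, for any $\eta>0$. The estimator remains exactly unbiased, and for fixed $\eta$ the order of the communication cost is unchanged.
\end{abstract}

\section{Introduction}

The Gaussian mechanism is the usual benchmark for releasing an average of vectors under differential privacy (DP). In federated learning one would like to reach this benchmark without trusting the server. The clients then randomize their own data, and secure aggregation (SecAgg) \cite{secagg} reveals only the sum of their messages. Since SecAgg works in a finite group, unbounded additive noise has to be wrapped around, which biases the estimate.

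Chen, \"Ozg\"ur and Kairouz \cite{cok} avoid this bias with the Poisson binomial mechanism (PBM). Each of $n$ clients maps each coordinate of its data to a number $s\in[\frac12-\theta,\frac12+\theta]$ and reports a sample from $\Bin(m,s)$. Their main result \cite[Theorem~2.1]{cok} concerns the Euclidean ball of radius $c$ in $\R^d$ and $\theta\le\frac14$. It gives R\'enyi DP (RDP) of order $\alpha dm\theta^2/n$, mean squared error (MSE) of order $c^2/(nm\theta^2)$, and $O(d\log(nm))$ bits per client.

This leaves two questions. First, what is the actual privacy loss? The constant in the bound is unspecified, and the worst pair of datasets is not identified. Second, can PBM reach the accuracy of the Gaussian mechanism, including its constant? The evidence in \cite{cok} is numerical and concerns scalar or $\ell_\infty$-bounded data. On the Euclidean ball, their analysis charges every coordinate its worst-case loss, and this costs a constant factor whichever frame is used (Remark~\ref{rem:linf}).

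\paragraph{Our contributions.}
\begin{itemize}
\item We find the exact RDP of PBM on an interval or a cube, for all $n$, $m$, $\theta\in(0,\frac12)$ and all real $\alpha\ge2$. The case $m=1$ gives the exact RDP of shuffled binary randomized response at these orders.
\item We show that PBM satisfies Gaussian DP (GDP), which implies RDP at all orders. Its GDP parameter is at most $\sqrt{1+1/(nm)}\,(1-2\theta)^{-2}$ times that of a Gaussian mechanism with the same $\ell_2$ sensitivity and worst-case variance.
\item We deduce that on the Euclidean ball PBM attains $1+\eta$ times the MSE of the Gaussian mechanism, under the same GDP guarantee and with the order of communication obtained in \cite{cok}.
\end{itemize}

\subsection{Problem setup and prerequisites}

Client $i\in[n]$ holds $x_i$ in a known set $\mathcal X\subset\R^d$ and independently encodes it as an element $Z_i$ of a finite abelian group $\mathcal Z$. The server sees $\sum_iZ_i$ and outputs an estimate $\hat x$ of $\bar x=\frac1n\sum_ix_i$. The communication cost is $\log_2|\mathcal Z|$, and the MSE is $\E\|\hat x-\bar x\|_2^2$. Privacy is required of $\sum_iZ_i$. As in the analysis of \cite{cok}, two datasets are neighbors if one client's input is replaced by another element of $\mathcal X$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

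\begin{definition}[R\'enyi DP \cite{mironov}]
For $\alpha>1$ let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_jP(j)^\alpha Q(j)^{1-\alpha}$. The RDP curve $\varepsilon(\alpha)$ of a mechanism is the supremum of $D_\alpha(P\|Q)$ over its output laws $P,Q$ on neighboring datasets.
\end{definition}

\begin{definition}[Gaussian DP \cite{drs}]
Two laws $P,Q$ are $\mu$-close if every $[0,1]$-valued test $\tau$ satisfies
\[
\E_Q\tau\le\Phi\big(\Phi^{-1}(\E_P\tau)+\mu\big).
\]
A mechanism is $\mu$-GDP if its output laws on neighboring datasets are $\mu$-close.
\end{definition}

Replacing $\tau$ by $1-\tau$ shows that closeness is symmetric. We use two facts from \cite{drs}:
\begin{itemize}
\item[(G1)] If $P_k,Q_k$ are $\mu_k$-close for each $k$, then $\bigotimes_kP_k$ and $\bigotimes_kQ_k$ are $(\sum_k\mu_k^2)^{1/2}$-close.
\item[(G2)] If $P,Q$ are $\mu$-close, then $D_\alpha(P\|Q)\le\alpha\mu^2/2$ for all $\alpha>1$, and $D_{\mathsf{KL}}(P\|Q)\le\mu^2/2$.
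\end{itemize}
On the ball $\mathcal B_d(c)=\{x:\|x\|_2\le c\}$, the Gaussian mechanism $\bar x+N(0,\sigma^2I_d)$ is $\mu$-GDP exactly when $\sigma\ge2c/(n\mu)$. Our benchmark is therefore
\[
\mathsf{MSE}_{\mathsf{Gauss}}(\mu)=\frac{4dc^2}{n^2\mu^2}.
\]

\subsection{Related works}

The closest work is \cite{cok}. The mechanism, its combination with a tight frame, and the reduction of the privacy analysis to extreme parameters all come from that paper.

Among additive schemes, binomial noise \cite{cpsgd} has bounded support and gives no finite RDP. The RDP bounds of the distributed discrete Gaussian \cite{ddg} and Skellam \cite{skellam} mechanisms approach the Gaussian one as the precision grows, but modular reduction biases their estimates. Chen et al.\ \cite{price} use random projections to reduce communication to $\tilde O(\min(d,n^2\varepsilon^2))$ bits at order-optimal error. We do not try to reduce communication here. Jin et al.\ \cite{jin} derive trade-off functions for discrete mechanisms, mainly in the local model, and treat PBM in a supplement. Their comparison with the Gaussian mechanism uses $\ell_\infty$-bounded inputs and a central limit approximation. We know of no earlier proof that an exactly unbiased scheme over a finite group reaches the Gaussian constant under GDP on the Euclidean ball.

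For $m=1$ and extreme inputs, scalar PBM is shuffled binary randomized response \cite{cheu}. Girgis et al.\ \cite{girgis} and Feldman, McMillan and Talwar \cite{fmt} bound the RDP of shuffling, the latter optimally up to constants over a wide range of orders. Datasets in which the unchanged clients all agree are the standard source of lower bounds in that literature. We prove that they are exactly extremal for PBM when $\alpha\ge2$. Shvets obtains Gaussian asymptotics for shuffled datasets of fixed composition \cite{shvets1}. He also shows that for $(\varepsilon,\delta)$-DP the worst dataset can be a mixed one \cite{shvets2}, so the extremal dataset depends on the divergence.

\section{Main Results}

We state PBM for a general representation of the data.

\begin{definition}
A $(c_2,c_\infty)$-representation of $\mathcal X$ of length $L$ consists of a matrix $U\in\R^{d\times L}$ with $UU^\top=I_d$ and a map $y:\mathcal X\to\R^L$ such that
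\[
Uy(x)=x,\qquad \|y(x)\|_2\le c_2,\qquad \|y(x)\|_\infty\le c_\infty\qquad\text{for all }x\in\mathcal X.
\]
\end{definition}

The representation in \cite{cok} is Kashin's, with $L=\Theta(d)$ and $c_\infty=O(c/\sqrt d)$. The \emph{identity representation} is $U=I_d$, $y(x)=x$.

\begin{algorithm}[h]
\caption{The Poisson binomial mechanism \cite{cok}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Parameters:} $m\in\mathbb N$, $\theta\in(0,\frac12)$, a $(c_2,c_\infty)$-representation $(U,y)$ of length $L$.
\STATE Client $i$ draws $Z_{ik}\sim\Bin\big(m,\frac12+\theta\,y_k(x_i)/c_\infty\big)$ independently for $k\in[L]$.
\STATE SecAgg over $(\mathbb Z_{nm+1})^L$ reveals $S=\sum_iZ_i$.
\STATE The server outputs $\hat x=\frac{c_\infty}{nm\theta}\,U\big(S-\frac{nm}2\mathbf 1\big)$.
\end{algorithmic}
\end{algorithm}

Throughout the paper we write
\[
p=\tfrac12-\theta,\qquad q=\tfrac12+\theta,\qquad N=nm,\qquad \kappa=\frac{\sqrt{1+1/N}}{(1-2\theta)^2}.
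\]
Let $f_{a,b}$ be the mass function of the independent sum $\Bin(a,p)+\Bin(b,q)$, and define
\begin{equation}\label{eq:star}
\varepsilon^\star(\alpha)=D_\alpha(f_{N,0}\|f_{N-m,m})=\frac1{\alpha-1}\log\sum_{j=0}^Nf_{N,0}(j)^\alpha f_{N-m,m}(j)^{1-\alpha}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $n,m\ge1$, $\theta\in(0,\frac12)$ and $\sigma=c_\infty/(2\theta\sqrt{nm})$. Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] For every real $\alpha\ge2$, $\varepsilon(\alpha)\le L\,\varepsilon^\star(\alpha)$. Equality holds for $\mathcal X=[-c_\infty,c_\infty]^d$ with the identity representation.
\item[(b)] It is $\mu$-GDP with $\mu=\kappa\cdot\dfrac{2c_2}{n\sigma}$. In particular, for every $\alpha>1$,
\[
\varepsilon(\alpha)\le8\kappa^2\,\frac{c_2^2}{c_\infty^2}\,\frac{\alpha m\theta^2}{n}.
\]
\item[(c)] It uses $L\log_2(nm+1)$ bits per client, and $\hat x$ is unbiased with MSE at most $d\sigma^2$.
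\end{enumerate}
\end{theorem}

With Kashin's representation and the trivial choice $c_2^2=Lc_\infty^2$, parts (b) and (c) give \cite[Theorem~2.1]{cok}. Choosing a representation with $c_2$ close to $c$ gives more.

\begin{corollary}[Gaussian accuracy on the Euclidean ball]\label{cor:gauss}
Let $\mathcal X=\mathcal B_d(c)$. For all $n,d\ge1$, $\mu>0$ and $\eta\in(0,1]$, the parameters of Algorithm~\ref{alg} can be chosen so that it is $\mu$-GDP, unbiased, and satisfies
\[
\E\|\hat x-\bar x\|_2^2\le(1+\eta)\,\mathsf{MSE}_{\mathsf{Gauss}}(\mu)
\]
on every dataset. This can be done in either of two ways:
\begin{enumerate}
\item[(i)] with the identity representation and at most $d\log_2\big(n+1+22/\eta+31n^2\mu^2/\eta^2\big)$ bits;
\item[(ii)] with a redundant frame and $O_\eta\big(d\log(1+n+n^2\mu^2/d)\big)$ bits.
\end{enumerate}
\end{corollary}

Since the guarantee is GDP, a single choice of parameters satisfies every $(\varepsilon,\delta)$ guarantee and every RDP guarantee of the benchmark. Option (ii) has the order of communication of \cite{cok} at all privacy levels. Option (i) shows that no frame is needed when $\mu$ is at most polynomial in $n$: the cost is already $O_\eta(d\log n)$, and a client only draws $d$ binomial samples.

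\begin{remark}
For $n\ge d$ and small $\mu$, even a trusted server can hardly do better without bias. Take $x_i=ce_i$ for $i\le d$. Negating $x_i$ shifts $\bar x_i$ by $2c/n$, and by (G2) the $\chi^2$-divergence between the outputs is at most $e^{\mu^2}-1$. Cauchy--Schwarz gives $(2c/n)^2\le(e^{\mu^2}-1)\Var(\hat x_i)$. Hence the MSE is at least $\frac{\mu^2}{e^{\mu^2}-1}\mathsf{MSE}_{\mathsf{Gauss}}(\mu)$. This is the Hammersley--Chapman--Robbins argument; see \cite{nt} for general lower bounds on unbiased private estimators.
\end{remark}

\section{The Scalar Poisson Binomial Mechanism}

Fix $s_1,s_1',s_2,\dots,s_n\in[p,q]$. Let $P$ be the law of the independent sum $\sum_i\Bin(m,s_i)$, and let $Q$ be the same law with $s_1'$ in place of $s_1$. These are the laws of one coordinate of $S$ on neighboring datasets.

Call $\psi\in C^2[0,\infty)$ \emph{admissible} if $\psi''$ is nonnegative and nondecreasing, and put
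\[
\Dp(P\|Q)=\sum_jQ(j)\,\psi\big(P(j)/Q(j)\big).
\]
The function $\psi(x)=x^\alpha$ is admissible for $\alpha\ge2$.

\begin{theorem}\label{thm:exact}
For every admissible $\psi$,
\[
\Dp(P\|Q)\le\Dp(f_{N,0}\|f_{N-m,m}),
\]
with equality when $s_1=\dots=s_n=p$ and $s_1'=q$. In particular, the maximum of $D_\alpha(P\|Q)$ is $\varepsilon^\star(\alpha)$ for every $\alpha\ge2$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:exact} does not hold for all divergences, so the other pairs are not post-processings of the extremal pair. Take $n=3$, $m=1$ and $(s_1,s_1')=(p,q)$. The total variation distance is $2\theta(p^2+q^2)$ when $(s_2,s_3)=(p,q)$. It is only $2\theta\max(q^2,2pq)$ when $s_2=s_3=p$.
\end{remark}

\begin{theorem}\label{thm:gdp}
Let $\mu_0=2\sqrt{m/n}\,|s_1-s_1'|$. Then $P$ and $Q$ are $\kappa\mu_0$-close. They are not $\mu$-close for any $0\le\mu<\mu_0$.
\end{theorem}

By (G2), the scalar bound $C_0\frac{\theta^2}{(1-2\theta)^4}\frac{\alpha m}n$ of \cite{cok} therefore holds for all $\alpha>1$ with $C_0=8(1+\frac1{nm})$. Letting $\alpha\to1$ and $\theta\to0$ in \eqref{eq:kl} below shows that no $C_0<8$ is valid.

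Both proofs use the following consequence of Newton's inequalities.
\begin{itemize}
\item[(LC)] If $g$ is the mass function of a sum of $M$ independent Bernoulli variables with parameters in $(0,1)$, then $g(j-1)/g(j)$ increases strictly from $0$ at $j=0$ to $\infty$ at $j=M+1$.
\end{itemize}
Lemmas stated without proof are proved in Appendix~\ref{app}.

\subsection{Analysis of the RDP}

We prove Theorem~\ref{thm:exact}. For $k\ge1$ and $a,b\ge0$, define
\[
F_k(a,b)=\Dp(f_{a+k,b}\|f_{a,b+k}).
\]
Here $k$ Bernoulli variables change from $p$ to $q$, and they are hidden among $a$ copies of $\Ber(p)$ and $b$ copies of $\Ber(q)$. The main point is that $\Ber(q)$ always hides this change at least as well as $\Ber(p)$, although the two have the same variance:
\begin{equation}\label{eq:swap}
F_k(a,b+1)\le F_k(a+1,b).
\end{equation}

\paragraph{Step 0: reduction to extreme parameters.}
As in \cite{cok}, split each binomial into $m$ Bernoulli variables. Let $(t_l,t_l')$ be the parameters of the $l$-th variable under $P$ and $Q$. We allow any $(t_l,t_l')\in[p,q]^2$ for $l\le m$, and any $t_l=t_l'\in[p,q]$ for $m<l\le N$. This only enlarges the set of pairs $(P,Q)$.

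With the other parameters fixed, $(P,Q)$ is affine in $(t_l,t_l')$, and $\Dp$ is jointly convex. We may therefore move the pairs $(t_l,t_l')$ to vertices, one at a time, without decreasing $\Dp$. This leaves $P=f_{N-b,b}$ and $Q=f_{N-b-k,b+k}$ with $|k|\le m$. The reflection $j\mapsto N-j$ exchanges $f_{a,b}$ and $f_{b,a}$ when $a+b=N$, so we may assume $0\le k\le m$.

\paragraph{Step 1: the shape of the likelihood ratio.}
Let $T\sim f_{a,b}$ be written as a sum of $M=a+b$ independent Bernoulli variables. If $X$ is a summand with parameter $s\in\{p,q\}$, put $\pi_s(j)=\Pr(X=1\mid T=j)$.

\begin{lemma}\label{lem:shape}
On $\{0,\dots,M\}$, the function $\pi_q$ is increasing and concave (if $b\ge1$), and $\pi_p$ is increasing and convex (if $a\ge1$).
\end{lemma}

The proof treats the odds ratio as a variable and studies a differential equation for the second differences. We need two consequences.

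\begin{lemma}\label{lem:lr}
The ratio $f_{a+k,b}/f_{a,b+k}$ is positive, decreasing and convex on $\{0,\dots,a+b+k\}$.
\end{lemma}

\begin{lemma}\label{lem:cov}
Let $T,X,M$ be as above, and let $\rho$ be convex on $\{0,\dots,M\}$. Then $\Cov(X,\rho(T))\ge\frac1M\Cov(T,\rho(T))$ if $s=p$. The reverse inequality holds if $s=q$.
\end{lemma}

\paragraph{Step 2: the effect of one more Bernoulli variable.}
Fix $a,b,k$. Put $M=a+b+k$, $g=f_{a,b+k}$ and $\rho=f_{a+k,b}/g$. For $s\in\{p,q\}$, let $W\sim g$ and $X\sim\Ber(s)$ be independent, and let $T=W+X$. The mass function of $T$ is $g_s(j)=(1-s)g(j)+sg(j-1)$. The function
\[
\rho_s(j)=\E[\rho(W)\mid T=j]
\]
equals $f_{a+k+1,b}/f_{a+1,b+k}$ for $s=p$, and $f_{a+k,b+1}/f_{a,b+k+1}$ for $s=q$. Consider the Jensen gap
\[
J_s=\E\psi(\rho(W))-\E\psi(\rho_s(T)).
\]
We have $J_p=F_k(a,b)-F_k(a+1,b)$ and $J_q=F_k(a,b)-F_k(a,b+1)$. Thus \eqref{eq:swap} says that $J_q\ge J_p$.

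For $u,w>0$ and $0\le x'\le x''$,
\begin{equation}\label{eq:tent}
u\psi(x')+w\psi(x'')-(u+w)\,\psi\Big(\frac{ux'+wx''}{u+w}\Big)=\int_{x'}^{x''}\psi''(x)\min\{u(x-x'),\,w(x''-x)\}\,dx.
\end{equation}
This follows by inserting Taylor's formula
\begin{equation}\label{eq:taylor}
\psi(z)=\psi(0)+\psi'(0)z+\int_0^\infty\psi''(x)(z-x)_+\,dx.
\end{equation}
The values $T=0$ and $T=M+1$ determine $W$ and contribute nothing to $J_s$. Applying \eqref{eq:tent} to each remaining value gives
\[
J_s=\sum_{j=1}^M\int_{\rho(j)}^{\rho(j-1)}\psi''(x)K_{s,j}(x)\,dx,\qquad K_{s,j}=\min\{(1-s)A_j,\ sB_j\},
\]
where $A_j(x)=g(j)(x-\rho(j))$ and $B_j(x)=g(j-1)(\rho(j-1)-x)$. Taking $\psi(x)=x^2/2$ in \eqref{eq:tent} gives
\[
\int_{\rho(j)}^{\rho(j-1)}K_{s,j}(x)\,dx=\tfrac12\delta_j^2h_s(j),\qquad \delta_j=\rho(j-1)-\rho(j),\qquad h_s(j)=\frac{pq\,g(j)g(j-1)}{g_s(j)}.
\]

Let $x_j^*\in[\rho(j),\rho(j-1)]$ be the point where $A_j=B_j$. To its left, $A_j\le B_j$, so $K_{q,j}=pA_j\le K_{p,j}$. To its right, $A_j\ge B_j$, so $K_{p,j}=pB_j\le K_{q,j}$. As $\psi''$ is nondecreasing, $(\psi''(x)-\psi''(x_j^*))(K_{q,j}(x)-K_{p,j}(x))\ge0$ on the whole interval. Therefore
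\begin{equation}\label{eq:gap}
J_q-J_p\ge\frac12\sum_{j=1}^M\omega_j\,\delta_j\big(h_q(j)-h_p(j)\big),\qquad \omega_j=\psi''(x_j^*)\,\delta_j.
\end{equation}

\paragraph{Step 3: removing the weights.}
By Lemma~\ref{lem:lr}, both $x_j^*$ and $\delta_j\ge0$ are nonincreasing in $j$. Hence $\omega_j$ is nonnegative and nonincreasing. The difference $h_q(j)-h_p(j)$ has the sign of
\[
g_p(j)-g_q(j)=(q-p)\big(g(j)-g(j-1)\big).
\]
By (LC), there is $j_0\in[M]$ such that this is nonnegative for $j<j_0$ and nonpositive for $j>j_0$. So $(\omega_j-\omega_{j_0})(h_q(j)-h_p(j))\ge0$ for every $j$, and \eqref{eq:gap} yields
\begin{equation}\label{eq:sigma}
J_q-J_p\ge\frac{\omega_{j_0}}2(\Sigma_q-\Sigma_p),\qquad \Sigma_s=\sum_{j=1}^M\delta_jh_s(j).
\end{equation}

We now identify $\Sigma_s$ as a covariance. The event $T=j$ splits into $(X,W)=(0,j)$ and $(X,W)=(1,j-1)$, with probabilities $(1-s)g(j)$ and $sg(j-1)$. Thus $g_s(j)\Cov(X,\rho(W)\mid T=j)=\delta_jh_s(j)$ for $j\in[M]$. Since $X$ and $W$ are independent, the law of total covariance gives
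\[
\Sigma_s=-\Cov\big(\E[X\mid T],\rho_s(T)\big)=-\Cov\big(X,\rho_s(T)\big).
\]
Since $\rho_s$ is a likelihood ratio with respect to the law of $T$, the covariance $\Cov(T,\rho_s(T))$ is a difference of two means. It equals $-k(q-p)$ for both values of $s$. Moreover, $\rho_s$ is convex by Lemma~\ref{lem:lr}. Lemma~\ref{lem:cov}, applied with $M+1$ summands, now gives
\[
\Sigma_p\le\frac{k(q-p)}{M+1}\le\Sigma_q.
\]
Together with \eqref{eq:sigma}, this proves \eqref{eq:swap}.

\paragraph{Step 4: completing the proof.}
Take the pair from Step~0, and write $Q_k=f_{N-k,k}$. Applying \eqref{eq:swap} $b$ times gives $\Dp(P\|Q)\le\Dp(Q_0\|Q_k)$. For $k=0$ this holds as well, both sides being $\psi(1)$.

It remains to replace $k$ by $m$. By \eqref{eq:taylor},
\[
\Dp(Q_0\|Q_k)=\psi(0)+\psi'(0)+\int_0^\infty\psi''(x)\sum_j\big(Q_0(j)-xQ_k(j)\big)_+\,dx.
\]
The ratio $Q_0/Q_k$ is nonincreasing, so $E=\{j:Q_0(j)>xQ_k(j)\}$ is an initial segment, possibly empty. Since $Q_m$ stochastically dominates $Q_k$,
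\[
\sum_j\big(Q_0(j)-xQ_k(j)\big)_+=Q_0(E)-xQ_k(E)\le Q_0(E)-xQ_m(E)\le\sum_j\big(Q_0(j)-xQ_m(j)\big)_+.
\]
Hence $\Dp(Q_0\|Q_k)\le\Dp(Q_0\|Q_m)$, which proves Theorem~\ref{thm:exact}.\qed

\subsection{Analysis of the GDP}

We prove Theorem~\ref{thm:gdp}. Let $T=\sum_{l=1}^NX_l$ with independent $X_l\sim\Ber(t_l)$ and $t_l\in[p,q]$. Fix $j\in[N]$, and put
\[
H=\Pr(T\ge j),\qquad I_l=\frac{\partial H}{\partial t_l}=\Pr(T-X_l=j-1).
\]

\paragraph{Step 1: bounding the total influence.}

\begin{lemma}\label{lem:infl}
$\displaystyle\sum_{l=1}^Nt_l(1-t_l)I_l\le\frac{\sqrt{N+1}}2\,\varphi\big(\Phi^{-1}(H)\big)$.
\end{lemma}

This bound has no additive error term, so it applies to thresholds arbitrarily far in the tails.

\paragraph{Step 2: comparing individual influences.}
For $l\ne r$, let $g$ be the mass function of $T-X_l-X_r$. Then
\[
I_l=(1-t_r)g(j-1)+t_rg(j-2),\qquad I_r=(1-t_l)g(j-1)+t_lg(j-2).
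\]
Comparing coefficients gives
\[
t_l(1-t_l)I_l\ge\min\{t_l(1-t_r),\,t_r(1-t_l)\}\,I_r\ge p^2I_r.
\]
This also holds for $l=r$. Summing over $l$ and using Lemma~\ref{lem:infl}, we get
\[
0\le\frac{\partial}{\partial t_r}\Phi^{-1}(H)=\frac{I_r}{\varphi(\Phi^{-1}(H))}\le\frac{\sqrt{N+1}}{2Np^2}=\frac{2\kappa}{\sqrt N}.
\]
By symmetry, assume $s_1\le s_1'$. Moving the first client's $m$ parameters from $s_1$ to $s_1'$ gives
\begin{equation}\label{eq:thr}
\Phi^{-1}\big(Q(T\ge j)\big)-\Phi^{-1}\big(P(T\ge j)\big)\le\frac{2\kappa m(s_1'-s_1)}{\sqrt N}=\kappa\mu_0.
\end{equation}

\paragraph{Step 3: from thresholds to all tests.}
Raising one Bernoulli parameter from $s_1$ to $s_1'$ multiplies the mass at $j$ by
\[
\frac{(1-s_1')g(j)+s_1'g(j-1)}{(1-s_1)g(j)+s_1g(j-1)},
\]
where $g$ is now the mass function of the sum of the other variables. By (LC) this is nondecreasing in $j$, and hence so is $Q/P$. By the Neyman--Pearson lemma, the largest value of $\E_Q\tau$ given $\E_P\tau$ is the linear interpolation of the points $(P(T\ge j),Q(T\ge j))$, $0\le j\le N+1$. By \eqref{eq:thr}, these points lie on or below the curve $u\mapsto\Phi(\Phi^{-1}(u)+\kappa\mu_0)$. This curve is concave, so the interpolation lies on or below it too. Thus $P$ and $Q$ are $\kappa\mu_0$-close.

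For the converse, Hoeffding's lemma gives $\log\E_Qe^{\lambda T}\le\lambda\E_QT+N\lambda^2/8$. The variational formula for relative entropy then yields
\begin{equation}\label{eq:kl}
D_{\mathsf{KL}}(P\|Q)\ge\sup_{\lambda\in\R}\Big\{\lambda m(s_1-s_1')-\frac{N\lambda^2}8\Big\}=\frac{\mu_0^2}2.
\end{equation}
By (G2), $\mu$-closeness requires $\mu\ge\mu_0$.\qed

\section{The Multi-dimensional PBM}

\subsection{A nearly isometric Kashin representation}

Theorem~\ref{thm:gdp} allows the two norms of a representation to play separate roles. The $\ell_2$ norm governs the privacy-accuracy trade-off, and the $\ell_\infty$ norm governs the modulus. The next lemma controls both. It follows the truncation method of Lyubarskii and Vershynin \cite{lv}, keeping track of the $\ell_2$ norm.

\begin{lemma}\label{lem:frame}
For $\gamma\in(0,\frac12]$, the ball $\mathcal B_d(c)$ has a representation of length $L=O(d\gamma^{-2}\log(1/\gamma))$ with $c_2=c/(1-\gamma)$ and $c_\infty=c_2/\sqrt d$.
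\end{lemma}

\begin{remark}\label{rem:linf}
Charging every coordinate its worst-case loss amounts to replacing $c_2^2$ by $Lc_\infty^2$ in Theorem~\ref{thm:main}(b). This cannot give Corollary~\ref{cor:gauss}. Indeed, let $u_k$ be the columns of $U$. Every unit vector $v$ satisfies $c=\langle v,Uy(cv)\rangle\le c_\infty\sum_k|\langle u_k,v\rangle|$. Averaging over the sphere and using $\sum_k\|u_k\|_2^2=d$ gives $c\le c_\infty\sqrt{Ld}\;\E|v_1|$. Hence $Lc_\infty^2\ge(\frac\pi2-o(1))c^2$ as $d\to\infty$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

Each coordinate $S_k$ lies in $\{0,\dots,nm\}$, so SecAgg returns the integer sum. The coordinates are independent.

For (a), R\'enyi divergence is additive over the coordinates, and Theorem~\ref{thm:exact} bounds each term by $\varepsilon^\star(\alpha)$. On the cube, let every client hold $-c_\infty\mathbf 1$, and replace one input by $c_\infty\mathbf 1$. Every coordinate then attains the bound.

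For (b), suppose that $x$ is replaced by $x'$. By Theorem~\ref{thm:gdp}, the two laws of $S_k$ are $\mu_k$-close with
\[
\mu_k=2\kappa\sqrt{\frac mn}\;\frac{\theta\,|y_k(x)-y_k(x')|}{c_\infty}=\kappa\,\frac{|y_k(x)-y_k(x')|}{n\sigma}.
\]
The GDP claim follows from (G1) and $\|y(x)-y(x')\|_2\le2c_2$. The RDP bound follows from (G2).

For (c), the group has $(nm+1)^L$ elements. Also $\E S=\frac{nm}2\mathbf 1+\frac{m\theta}{c_\infty}\sum_iy(x_i)$, so $\E\hat x=\bar x$. Finally, $\Var(S_k)\le nm/4$ and $\sum_k\|u_k\|_2^2=d$, so
\[
\E\|\hat x-\bar x\|_2^2=\frac{c_\infty^2}{(nm\theta)^2}\sum_k\Var(S_k)\|u_k\|_2^2\le d\sigma^2.
\]
This completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:gauss}}

Put $\gamma=\eta/22$. For (i), use the identity representation with $c_2=c_\infty=c$. For (ii), use Lemma~\ref{lem:frame}. In both cases $c_2\le c/(1-\gamma)$. Set
\[
m=\left\lceil\max\left\{\frac1{n\gamma},\ \frac{n\mu^2c_\infty^2}{16\gamma^2c_2^2}\right\}\right\rceil.
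\]
The GDP parameter in Theorem~\ref{thm:main}(b) is $4\kappa\theta\sqrt{m/n}\,c_2/c_\infty$. It is continuous in $\theta$, tends to $0$ as $\theta\to0$, and is at least $\mu$ at $\theta=\gamma$. Choose $\theta\in(0,\gamma]$ at which it equals $\mu$. Then $\sigma=2\kappa c_2/(n\mu)$. Since $1/N\le\gamma$,
\[
\frac{d\sigma^2}{\mathsf{MSE}_{\mathsf{Gauss}}(\mu)}=\kappa^2\frac{c_2^2}{c^2}\le\frac{1+\gamma}{(1-2\gamma)^4(1-\gamma)^2}\le\frac1{1-11\gamma}\le1+\eta.
\]
The modulus satisfies
\[
nm+1\le n+1+\frac{22}\eta+\frac{31n^2\mu^2}{\eta^2}\cdot\frac{c_\infty^2}{c_2^2}.
\]
In case (i), $L=d$ and $c_\infty^2/c_2^2=1$. In case (ii), $L=O_\eta(d)$ and $c_\infty^2/c_2^2=1/d$. Theorem~\ref{thm:main}(c) gives the stated costs.\qed

\section{Conclusion}

At every order $\alpha\ge2$, the RDP of the scalar Poisson binomial mechanism is the single sum \eqref{eq:star}. On the Euclidean ball, PBM can match the full privacy guarantee of the Gaussian mechanism at an arbitrarily small relative increase in MSE, while remaining unbiased over a finite group. Two exact questions remain open. For $1<\alpha<2$ we have the bound of Theorem~\ref{thm:main}(b), but we have not shown that \eqref{eq:star} is the worst case; the proof of \eqref{eq:swap} needs $\psi''$ to be nondecreasing. We have also not identified the worst pair of datasets on the Euclidean ball for $d\ge2$.

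\appendix
\section{Additional Proofs}\label{app}

Write $\Delta^2u_j=u_{j+1}-2u_j+u_{j-1}$. We use the product rule
\begin{equation}\label{eq:prod}
\Delta^2(uv)_j=u_j\Delta^2v_j+v_j\Delta^2u_j+(u_{j+1}-u_j)(v_{j+1}-v_j)+(u_j-u_{j-1})(v_j-v_{j-1}).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:shape}}

If $g$ is the mass function of $T-X$, then
\[
\pi_s(j)=\frac{sg(j-1)}{sg(j-1)+(1-s)g(j)},
\]
which is increasing by (LC). If $a=0$ or $b=0$, then $\pi_s(j)=j/M$ and we are done. Assume $a,b\ge1$.

Condition on $T=j$. Let $Y$ be the number of ones among the $b$ summands with parameter $q$, and let $Z=j-Y$. The law of $Y$ is proportional to
\[
w(i)=\binom bi\binom a{j-i}\xi^i,\qquad \xi=(q/p)^2>1.
\]
Put $y_j=\E Y=b\pi_q(j)$, $z_j=j-y_j=a\pi_p(j)$ and $V_j=\Var(Y)$. We regard these as functions of $\xi\in(1,\infty)$. Every such $\xi$ arises from some $\theta\in(0,\frac12)$, so $y_j$ and $z_j$ are increasing in $j$ for every $\xi$. It suffices to show that $e_j=\Delta^2y_j=-\Delta^2z_j$ is nonpositive for $1\le j\le M-1$.

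The weights satisfy $i(a-j+i)\,w(i)=\xi\,(b-i+1)(j-i+1)\,w(i-1)$. Summing over $i$ gives $\E[Y(a-Z)]=\xi\,\E[(b-Y)Z]$. Since $\E[YZ]=y_jz_j-V_j$, we obtain the classical mean-variance relation for this distribution (see \cite{hark}):
\[
(\xi-1)V_j=ay_j-\xi bz_j+(\xi-1)y_jz_j.
\]
Differentiating the mean gives $V_j=\xi\,dy_j/d\xi$. Substitute this and take second differences in $j$, using \eqref{eq:prod}:
\begin{align*}
\xi(\xi-1)\frac{de_j}{d\xi}={}&\big[(a-z_j)+y_j+\xi(b-y_j)+\xi z_j\big]\,e_j\\
&+(\xi-1)\big[(y_{j+1}-y_j)(z_{j+1}-z_j)+(y_j-y_{j-1})(z_j-z_{j-1})\big].
\end{align*}
The first bracket is nonnegative because $0\le y_j\le b$ and $0\le z_j\le a$. The second is nonnegative because $y$ and $z$ are increasing. So $de_j/d\xi\ge0$ whenever $e_j\ge0$.

Suppose that $e_j(\xi_0)>0$ for some $\xi_0>1$. Then $e_j(\xi)\ge e_j(\xi_0)$ for all $\xi\ge\xi_0$. However, $y_j\to\min(j,b)$ as $\xi\to\infty$, and this limit is concave in $j$. Hence $\lim_{\xi\to\infty}e_j(\xi)\le0$, a contradiction.\qed

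\subsection{Proof of Lemma~\ref{lem:lr}}

Let $g=f_{a,b}$, and compute $\pi_q$ under $f_{a,b+1}$. Then
\[
\frac{f_{a+1,b}(j)}{f_{a,b+1}(j)}=\frac{qg(j)+pg(j-1)}{pg(j)+qg(j-1)}=\frac qp-\Big(\frac qp-\frac pq\Big)\pi_q(j).
\]
This is positive, and it is decreasing and convex by Lemma~\ref{lem:shape}. For general $k$,
\[
\frac{f_{a+k,b}}{f_{a,b+k}}=\prod_{i=0}^{k-1}\frac{f_{a+k-i,\,b+i}}{f_{a+k-i-1,\,b+i+1}}
\]
is a product of such ratios. By \eqref{eq:prod}, a product of positive, decreasing, convex sequences has the same three properties.\qed

\subsection{Proof of Lemma~\ref{lem:cov}}

We use a standard sign-change argument (cf.\ \cite{karlin}). Let $r(j)=\pi_s(j)-s-(j-\E T)/M$. Then $\E r(T)=0$, and for every function $\rho$,
\[
\E[r(T)\rho(T)]=\Cov(X,\rho(T))-\tfrac1M\Cov(T,\rho(T)).
\]
All summands have variance $pq$, so taking $\rho(j)=j$ gives $\E[r(T)T]=0$. Thus $r$ is orthogonal to all affine functions.

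Suppose that $s=p$. Then $r$ is convex by Lemma~\ref{lem:shape}. If $r\ge0$ everywhere, then $r=0$ and the claim holds. Otherwise $\{r<0\}$ is an interval $\{j_1,\dots,j_2\}$. Let $\ell$ be the affine function that agrees with the convex function $\rho$ at $j_1$ and $j_2$; if $j_1=j_2$, take a supporting line of $\rho$ at that point. Then $\rho\le\ell$ on the interval and $\rho\ge\ell$ off it. So $r(\rho-\ell)\ge0$ everywhere, and
\[
\E[r(T)\rho(T)]=\E\big[r(T)(\rho-\ell)(T)\big]\ge0.
\]
For $s=q$, apply the same argument to the convex function $-r$.\qed

\subsection{Proof of Lemma~\ref{lem:infl}}

For $\lambda\in\R$, put $M_l(\lambda)=1-t_l+t_le^\lambda$. Let $H(\lambda)$ be the probability of $T\ge j$ when each $t_l$ is replaced by $t_le^\lambda/M_l(\lambda)$. Then $H(0)=H$, $H(-\infty)=0$ and $H(\infty)=1$. Under this change, $I_l$ is multiplied by $e^{(j-1)\lambda}/\prod_{r\ne l}M_r(\lambda)$. The chain rule gives
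\[
h(\lambda):=H'(\lambda)=\sum_{l=1}^Nt_l(1-t_l)I_l\,\frac{e^{j\lambda}}{M_l(\lambda)\prod_{r=1}^NM_r(\lambda)}.
\]
We must show that $h(0)\le\beta\varphi(z_0)$, where $\beta=\sqrt{N+1}/2$ and $z_0=\Phi^{-1}(H)$.

Each denominator has $N+1$ factors, and $(\log M_r)''\le\frac14$. Hence $e^{\beta^2\lambda^2/2}h(\lambda)$ is a sum of log-convex functions, and so is log-convex. The rest is a one-dimensional case of Caffarelli's contraction principle \cite{caff}, which we prove directly. The tangent to the logarithm at $\lambda=0$ gives a number $z$ such that
\[
h(\lambda)\ge h(0)\,e^{-z\beta\lambda-\beta^2\lambda^2/2}=h(0)\,\frac{\varphi(z+\beta\lambda)}{\varphi(z)}\qquad\text{for all }\lambda.
\]
Integrating over $\lambda<0$ and over $\lambda>0$ gives
\[
\Phi(z_0)\ge\frac{h(0)}\beta\,\frac{\Phi(z)}{\varphi(z)},\qquad \Phi(-z_0)\ge\frac{h(0)}\beta\,\frac{\Phi(-z)}{\varphi(-z)}.
\]
The ratio $\Phi(z)/\varphi(z)=\int_0^\infty e^{zu-u^2/2}\,du$ is increasing. If $z\ge z_0$, the first inequality therefore gives $h(0)\le\beta\varphi(z_0)$. If $z<z_0$, the second one does.\qed

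\subsection{Proof of Lemma~\ref{lem:frame}}

For a $k\times d$ standard Gaussian matrix with $k\ge d$, each of the events $s_{\max}>\sqrt k+\sqrt d+t$ and $s_{\min}<\sqrt k-\sqrt d-t$ has probability at most $e^{-t^2/2}$ \cite[Theorem~II.13]{ds}. Here $s_{\max}$ and $s_{\min}$ are the extreme singular values.

Let $G$ be an $L\times d$ standard Gaussian matrix, where $L=\lambda d$ for an integer $\lambda$. Put $t=\sqrt{2d\log(3e\lambda)}$. Apply the first bound to the at most $(e\lambda)^d$ submatrices $G_I$ with $d$ rows, and the second bound to $G$. The total failure probability is at most $2\cdot3^{-d}<1$. So, for a suitable $\lambda=O(\gamma^{-2}\log(1/\gamma))$, some $G$ of full rank satisfies
\[
\max_{|I|=d}\frac{s_{\max}(G_I)}{s_{\min}(G)}\le\frac{2+\sqrt{2\log(3e\lambda)}}{\sqrt\lambda-1-\sqrt{2\log(3e\lambda)}}\le\gamma.
\]
Set $U=(G^\top G)^{-1/2}G^\top$. Then $UU^\top=I_d$, and $\|Uz\|_2\le\gamma\|z\|_2$ whenever $z$ has at most $d$ nonzero entries.

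For $x\in\R^d$, the vector $U^\top x$ has norm $\|x\|_2$. Hence at most $d$ of its entries exceed $\|x\|_2/\sqrt d$ in absolute value. Let $A(x)$ be $U^\top x$ with those entries set to zero. Then
\[
\|A(x)\|_2\le\|x\|_2,\qquad \|A(x)\|_\infty\le\|x\|_2/\sqrt d,\qquad \|x-UA(x)\|_2\le\gamma\|x\|_2.
\]
Define $x^{(0)}=x$, $x^{(i+1)}=x^{(i)}-UA(x^{(i)})$ and $y(x)=\sum_{i\ge0}A(x^{(i)})$. Since $\|x^{(i)}\|_2\le\gamma^i\|x\|_2$, the series converges and $Uy(x)=x$. Summing the geometric series gives both norm bounds.\qed

\end{document}
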